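# Maximizing Acquisition Functions of Additive Gaussian Processes up to the Optimal Factor $D^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive Matérn Gaussian processes (GPs) are standard surrogates for Bayesian optimization in high dimension $D$. Sparse formulas allow their acquisition functions to be evaluated very quickly. However, the posterior variance couples the coordinates, and it has been unknown how well these functions can be *maximized* in polynomial time. We show that the answer is a factor $D^{1/4}$ in the posterior standard deviation. For any $n$ observations, a deterministic polynomial-time algorithm finds $O(\log(nD))$ points such that every point of the cube is matched by one of them in posterior mean, up to a given tolerance, and in standard deviation, up to a factor $4D^{1/4}$. Conversely, for any fixed smoothness, scale and noise level, every constant factor is NP-hard, and a factor $D^{1/4-\varepsilon}$ would solve 3SAT in time $2^{O(N^\theta)}$ with $\theta<1$. In Bayesian optimization, this determines how much the GP-UCB bandwidth must be inflated to make up for inexact maximization. We also show that expected improvement is NP-hard to approximate within a factor $\exp(n^c)$.

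## 1 Introduction

Kandasamy et al. (2015) identified two obstacles to high-dimensional Bayesian optimization: estimating the objective and maximizing the acquisition function. They proposed additive GPs to address both. Since the posterior variance is not additive, they replaced the posterior standard deviation by a sum of one-dimensional terms. Zou, Chen and Ding (2023) kept the exact posterior. Using the kernel packets of Chen et al. (2022), they showed how to evaluate the acquisition function and its gradient in $O(\log n)$ time, given the posterior. Zou and Ding (2024) further studied the cost of computing that posterior.

Fast evaluation does not by itself locate the next sampling point. Gradient ascent finds stationary points, whereas the analysis of GP-UCB (Srinivas et al. 2010) assumes a global maximizer. Guarantees for random candidate sets deteriorate exponentially with the dimension (Kim et al. 2025). For a spherical-linear surrogate, Wycoff (2026) proved that exact maximization is NP-hard. To our knowledge, neither a polynomial-time approximation factor nor a hardness of approximation result was known for additive Matérn GPs.

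In this study, we determine the optimal exponent. We give an algorithm that loses a factor $4D^{1/4}$ in the standard deviation, simultaneously for all acquisition functions that increase with the mean and the variance. We then prove that the exponent $1/4$ cannot be improved, under a weak form of the exponential time hypothesis. The lower bound has two parts. First, the choice of design points alone can make the posterior variance encode a general combinatorial overlap problem. Second, we find the sharp approximation threshold of that problem, which is also the threshold for the collision value of projection games in terms of the number of left vertices.

## 2 Backgrounds

This section fixes the model and the complexity assumption.

### 2.1 Gaussian Processes

The input space is $[0,1]^D$. The prior has mean zero and kernel $k(\boldsymbol x,\boldsymbol x')=\sum_{d=1}^Dk_d(x_d,x_d')$. Each $k_d$ is the unit-variance Matérn kernel with smoothness $\nu>0$ and scale $\omega>0$. The data $(\boldsymbol X,\boldsymbol Y)=\{(\boldsymbol x_i,y_i)\}_{i=1}^n$ carry independent Gaussian noise of variance $\sigma_y^2>0$. With $\boldsymbol R=[k(\boldsymbol X,\boldsymbol X)+\sigma_y^2\mathbf I_n]^{-1}$, the posterior mean and variance are

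$$\mu_n(\boldsymbol x)=k(\boldsymbol x,\boldsymbol X)\boldsymbol R\boldsymbol Y,\qquad \sigma_n^2(\boldsymbol x)=k(\boldsymbol x,\boldsymbol x)-k(\boldsymbol x,\boldsymbol X)\boldsymbol R\,k(\boldsymbol X,\boldsymbol x).$$

The reproducing kernel Hilbert space $\mathcal H_d$ of $k_d$ is the Sobolev space $H^{\nu+1/2}(\mathbb R)$, with an equivalent norm (Wendland 2004). We treat $\nu,\omega,\sigma_y$ as fixed. Positive constants $c,C$ may depend on them and may change from line to line.

### 2.2 Bayesian Optimization

The next sampling point maximizes an acquisition function $A(\mu_n(\boldsymbol x),\sigma_n(\boldsymbol x))$. We call $A$ *monotone* if it is nondecreasing in both arguments. Two standard examples are:

1. **GP-UCB** (Srinivas et al. 2010), where $A(\mu,\sigma)=\mu+\beta_n\sigma$ with bandwidth $\beta_n>0$.
2. **Expected improvement (EI)** (Jones et al. 1998), where $A(\mu,\sigma)=\mathbb E(\mu+\sigma Z-\max_iy_i)^+$ with $Z\sim\mathcal N(0,1)$.

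When $\boldsymbol Y=\boldsymbol 0$, both are positive multiples of $\sigma_n$. An algorithm *has factor* $\alpha$ if, for every design, it returns a point with $\sigma_n(\boldsymbol x)\ge\alpha^{-1}\max\sigma_n$.

### 2.3 Complexity Assumption

**Weak ETH.** There is no $\theta<1$ for which satisfiability of 3CNF formulas of size $N$ can be decided in time $2^{O(N^\theta)}$.

See MIT Hardness Group et al. (2026) for this hypothesis and its relation to others. We do not assume the exponential time hypothesis itself. Our reductions are deterministic, so the randomized version of each assumption also excludes randomized algorithms.

## 3 Additive Gaussian Processes

We first record a standard geometric form of the posterior. For $f=(f_1,\dots,f_D)$ in $\mathcal H=\bigoplus_d\mathcal H_d$, write

$$f(\boldsymbol x)=\sum_df_d(x_d),\qquad \mathcal E(f)=\sum_d\|f_d\|^2+\sigma_y^{-2}\sum_{i=1}^nf(\boldsymbol x_i)^2 .$$

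Put $\kappa=\min\{\nu,1/2\}$ and $\sigma_{\min}=(1+n/\sigma_y^2)^{-1/2}$.

**Lemma 1.** *There are $\mu_{n,d}\in\mathcal H_d$ with $\|\mu_{n,d}\|\le\|\boldsymbol Y\|/\sigma_y$, and maps $u_d:[0,1]\to\mathcal H$, such that*

$$\mu_n(\boldsymbol x)=\sum_d\mu_{n,d}(x_d),\qquad \sigma_n(\boldsymbol x)=\Big\|\sum_du_d(x_d)\Big\|=\max_{\mathcal E(f)\le1}f(\boldsymbol x),\tag{1}$$

$$\langle u_d(x),u_{d'}(x')\rangle=\mathbf 1_{d=d'}\,k_d(x,x')-k_d(x,\boldsymbol X_d)\boldsymbol R\,k_{d'}(\boldsymbol X_{d'},x'),\tag{2}$$

*where $\boldsymbol X_d$ lists the $d$-th coordinates of the design. Moreover, $\sigma_{\min}\le\sigma_n\le\sqrt D$, and on the cube*

$$|f_d(x)-f_d(x')|\le C\|f_d\|\,|x-x'|^\kappa,\qquad|\sigma_n(\boldsymbol x)-\sigma_n(\boldsymbol x')|\le C\sqrt D\,\|\boldsymbol x-\boldsymbol x'\|_\infty^\kappa.\tag{3}$$

Thus the mean is separable, while maximizing the variance means choosing one vector from each of $D$ curves so that their sum is long. The next two theorems are our main results.

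**Theorem 1.** *Given $(\boldsymbol X,\boldsymbol Y)$ and $\eta>0$, a deterministic algorithm running in time polynomial in $n$, $D$ and $\|\boldsymbol Y\|/\eta$ computes a list $\mathcal L\subset[0,1]^D$ of $O(\log(nD))$ points with the following property. For every $\boldsymbol x\in[0,1]^D$, some $\boldsymbol x'\in\mathcal L$ satisfies*

$$\mu_n(\boldsymbol x')\ge\mu_n(\boldsymbol x)-\eta,\qquad\sigma_n(\boldsymbol x')\ge\frac{\sigma_n(\boldsymbol x)}{4D^{1/4}}.$$

**Theorem 2.** *Fix any $\nu,\omega,\sigma_y>0$.*

1. *If $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm has a constant factor.*
2. *If, for some $\theta>0$, 3SAT cannot be decided in time $2^{O(N^\theta)}$, then for some $c>0$ no polynomial-time algorithm has factor $D^c$.*
3. *Under Weak ETH, for every $\varepsilon\in(0,1/4)$, no polynomial-time algorithm has factor $O(D^{1/4-\varepsilon})$, even on designs with $n\le\exp((\log D)^{1+\varepsilon})$.*

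*All three statements remain true for designs in which no two points share a coordinate.*

Section 4 constructs the hard designs and Section 5 describes the algorithm. The proofs of the lemma and the theorems are in the Appendix.

## 4 Hard Designs

An *overlap instance* consists of a finite set $U$, an integer $\Delta\ge1$, and nonempty families $\mathcal F_1,\dots,\mathcal F_D$ of vectors in $\mathbb Z_{\ge0}^U$, each vector having entry sum $\Delta$. Its size is $|U|+\Delta\sum_d|\mathcal F_d|$. A *selection* picks one $S_d$ from each $\mathcal F_d$, and the value of the instance is

$$\mathrm{OV}=\max_{S_d\in\mathcal F_d}\Big\|\sum_dS_d\Big\|_2 .$$

### 4.1 Encoding Overlap in the Posterior Variance

**Theorem 3.** *An overlap instance can be transformed in polynomial time into a design in $[0,1]^{D+3}$ such that, for some $\lambda>0$:*

1. *$\max\sigma_n\ge c\lambda\,\mathrm{OV}$.*
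2. *From any $\boldsymbol x$ one can compute, in polynomial time, a selection with $\sigma_n(\boldsymbol x)\le C\lambda\|\sum_dS_d\|_2$.*

*The design can be chosen so that no two points share a coordinate.*

A precise observation at a point with two or three nonzero coordinates imposes a linear relation on the components. Relations between isolated values would not suffice, because the posterior fluctuation between those values would hide the encoded instance. We therefore tie together whole pieces of the components, which we call *registers*.

Put $M_0=|U|+(2\Delta+1)\sum_d|\mathcal F_d|$ and $R=M_0\Delta^2D^2$. For each $d$ and $S\in\mathcal F_d$, list the elements of $S$ with multiplicity as $i_1,\dots,i_\Delta$. The registers form the following linear circuit with input $g\in\mathbb R^U$. The term $P_{S,0}$ is omitted.

| Register | Coordinate | Intended value | Relation |
|---|---|---|---|
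| $B_i$, $i\in U$ | $D+2$ | $-g_i$ | none |
| $I_{i,l}$, $l\le R$ | $D+1$ | $g_i$ | $I_{i,l}+B_i=0$ |
| $Q_{S,j}$, $j\le\Delta$ | $D+2$ | $-(g_{i_1}+\dots+g_{i_j})$ | $Q_{S,j}+P_{S,j-1}+I_{i_j,1}=0$ |
| $P_{S,j}$, $j\le\Delta$ | $D+3$ | $g_{i_1}+\dots+g_{i_j}$ | $P_{S,j}+Q_{S,j}=0$ |
| $O_S$ | $d$ | $\langle g,S\rangle$ | $O_S+Q_{S,\Delta}=0$ |

There are $M=M_0+R|U|$ registers, and those in any one relation lie on distinct coordinates. The $R$ copies of each input make the prior cost of $g$ proportional to $\|g\|^2$, up to constants.

> **Algorithm 1: Design for an overlap instance**
>
> 1. Number the registers $e=1,\dots,M$ and put $\ell=1/(2M)$. The *cell* of register $e$ is the interval $[p_e,p_e+\ell]$ on its coordinate, where $p_e=(2e-1)\ell$.
> 2. On each coordinate axis, take every segment $[(i-1)\ell,i\ell]$, $i\le2M$, that is not the cell of a register on that coordinate.
> 3. For each relation, take the segment on which the coordinate of each of its registers $e$ equals $p_e+t$, $0\le t\le\ell$, and all other coordinates are $0$.
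> 4. Put $T+1$ equally spaced design points on each segment, endpoints included, and repeat each point $T$ times. Here $T$ is a sufficiently large fixed power of $M$.

### 4.2 Hardness of Overlap

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there are $\theta<1$ and a deterministic algorithm with the following property. Given a 3CNF formula of size $N$, in time $2^{O(N^\theta)}$ it either decides the formula or produces an overlap instance, with $D\ge N$ and size at most $\exp((\log D)^{1+\varepsilon})$, such that*

$$\mathrm{OV}^2\ge D^{3/2}\Delta\ \text{ if the formula is satisfiable},\qquad \mathrm{OV}^2\le D^{1+\varepsilon}\Delta\ \text{ otherwise}.$$

Each family encodes the assignments to a small part of the variables. Roughly, consistent assignments overlap in a $D^{-1/2}$ fraction of their entries, and inconsistent ones in a $D^{-1}$ fraction. For an unsatisfiable formula, counting paths of length two shows that only about $D^{3/2}$ pairs can be consistent.

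The instances come from projection games, for which $\mathrm{OV}$ is a multiple of the collision value of Dinur and Steurer (2014). The closest earlier result is that of Dinur and Manurangsi (2018), who obtained a gap $D^{1-o(1)}$ for general binary constraints on $D$ variables. Their objective is not a squared norm, and Section 5 shows that squared norms can be approximated within $O(\sqrt D)$. Dinur (2016) used subexponential reductions to obtain polynomial gaps with small exponents.

Our proof borrows three ideas. Approximate transitivity of agreement comes from Raz and Safra (1997) and Dinur and Manurangsi (2018). Sampling by subspaces follows Impagliazzo et al. (2012). Fixing heavy coordinates follows Göös et al. (2016).

## 5 Fast Computation

We reduce the search to a product of finite sets and then to a collection of knapsack problems.

### 5.1 Discretization and Knapsack

Divide $[0,1]$ into $L$ equal intervals, where $C\sqrt D L^{-\kappa}\le\sigma_{\min}/11$ for the constant in (3). In each interval, choose a point where $\mu_{n,d}$ is within $\eta/D$ of its maximum on that interval. By Lemma 1, a subgrid of polynomial size contains such a point. Let $G_d$ be the set of chosen points, and put $G=\prod_dG_d$.

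For profits $p_d:G_d\to[0,\infty)$ and a target $\tau>0$, let $\mathrm{Knap}(p,\tau)$ be a maximizer of $\mu_n(\boldsymbol z)$ over $\boldsymbol z\in G$ subject to

$$\sum_d\min\big\{\lfloor11D\,p_d(z_d)/\tau\rfloor,\,10D\big\}\ge10D.\tag{4}$$

This is the usual rounding of profits (Ibarra and Kim 1975). Every point with total profit at least $\tau$ satisfies (4), and every point satisfying (4) has total profit at least $\tau/1.1$. Since $\mu_n$ is separable, dynamic programming finds the maximizer, or reports infeasibility, in $O(DL+D^3)$ operations.

### 5.2 Global Search

Let $\boldsymbol o$ maximize $\mu_n$ on $G$. Put $v_0=\sum_du_d(o_d)$ and $w_d(x)=u_d(x)-u_d(o_d)$. Resetting a coordinate of a point of $G$ to $o_d$ never lowers its mean.

If $\sum_dw_d(x_d)$ is long, then either its terms have large total squared length, or one term points in a useful direction. Algorithm 2 tries both possibilities. Using the terms themselves as trial directions resembles the column-based algorithm for sparse PCA of Chan et al. (2016).

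> **Algorithm 2: Search at level $t>0$**
>
> 1. Put $\tau=2t/(3D^{1/4})$ and $\mathcal C=\{\boldsymbol o\}$. Skip any infeasible call below.
> 2. Compute $\boldsymbol z=\mathrm{Knap}(\|w_d(\cdot)\|^2,\tau^2)$ and set $v=v_0+\frac12\sum_dw_d(z_d)$. For $d=1,\dots,D$, choose $s_d=\pm1$ with $s_d\langle v,w_d(z_d)\rangle\ge0$ and add $\frac12s_dw_d(z_d)$ to $v$. Then reset $z_d$ to $o_d$ wherever $s_d=-1$, and add $\boldsymbol z$ to $\mathcal C$.
> 3. For each $e\le D$ and $x\in G_e$ with $w_e(x)\ne0$, put $g=w_e(x)/\|w_e(x)\|$ and compute $\boldsymbol z=\mathrm{Knap}(\langle g,w_d(\cdot)\rangle^+,\tau)$. Reset $z_d$ to $o_d$ wherever $\langle g,w_d(z_d)\rangle<0$, and add $\boldsymbol z$ to $\mathcal C$.
> 4. Among the points of $\mathcal C$ with $\sigma_n\ge\tau/2.2$, if there are any, return one with the largest mean.

The list $\mathcal L$ consists of the outputs at the levels $t=1.1^j\sigma_{\min}\le\sqrt D$, $j=0,1,\dots$.

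The algorithm uses the vectors only through the inner products (2). For half-integer $\nu$ and distinct coordinates, the sparse formulas of Zou, Chen and Ding (2023) give each inner product in $O(1)$ operations, once their coefficient matrices are stored and the grid points are located among the data. In this case $L=O(nD)$. Given $G$ and the posterior, the list then costs $O(D^4n(n+D)\log(nD))$ operations.

### 5.3 Summary

Table 1 collects the results for maximizing $\sigma_n$.

**Table 1.** Factors attainable in polynomial time.

| Factor | Attainable | Assumption |
|---|---|---|
| $4D^{1/4}$ | yes | none |
| $D^{1/4-\varepsilon}$ | no | Weak ETH |
| $D^c$ for a small $c>0$ | no | no $2^{O(N^\theta)}$ algorithm for 3SAT, for some $\theta>0$ |
| any constant | no | $\mathrm P\ne\mathrm{NP}$ |

## 6 Application to Bayesian Optimization

Let $\alpha=4D^{1/4}$. By Theorem 1, every monotone acquisition function satisfies

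$$\max_{\boldsymbol x\in\mathcal L}A\big(\mu_n(\boldsymbol x)+\eta,\ \alpha\sigma_n(\boldsymbol x)\big)\ge\max_{\boldsymbol x\in[0,1]^D}A\big(\mu_n(\boldsymbol x),\sigma_n(\boldsymbol x)\big).\tag{5}$$

For GP-UCB, this says that inflating the bandwidth by $\alpha$ makes up for inexact maximization. Under Weak ETH, no polynomial-time method achieves (5) with $\alpha=O(D^{1/4-\varepsilon})$. Indeed, taking $\boldsymbol Y=\boldsymbol0$, $\beta_n=1$ and $\eta=\sigma_{\min}/2$ would give an algorithm with factor $2\alpha$.

**Corollary 1.** *Let $\boldsymbol x_{n+1}$ maximize $\mu_n+\alpha\beta_n\sigma_n$ over the current list, with $\beta_n$ nondecreasing. If the objective $f$ satisfies $|f-\mu_n|\le\beta_n\sigma_n$ on the cube for all $n<N$, then*

$$\sum_{n=1}^N\big[\max f-f(\boldsymbol x_n)\big]\le(1+\alpha)\beta_N\sqrt{\frac{2ND\gamma_N}{\log(1+D/\sigma_y^2)}}+N\eta,$$

*where $\gamma_N$ is the maximum of $\frac12\log\det(\mathbf I_N+\sigma_y^{-2}k(\boldsymbol X,\boldsymbol X))$ over designs of size $N$.*

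To see this, note that (5) bounds the regret of round $n+1$ by $(1+\alpha)\beta_n\sigma_n(\boldsymbol x_{n+1})+\eta$. As in Srinivas et al. (2010), the sum of $\log(1+\sigma_n^2(\boldsymbol x_{n+1})/\sigma_y^2)$ over $n<N$ is at most $2\gamma_N$. Concavity of the logarithm, the bound $\sigma_n^2\le D$ and the Cauchy–Schwarz inequality complete the argument.

For EI, the inflation in (5) cannot be replaced by a polynomial factor outside $A$.

**Corollary 2.** *For some $c>0$, it is NP-hard to find a point whose EI is within a factor $\exp(n^c)$ of the maximum, even when all $y_i\in\{-1,0,1\}$.*

To see this, take the design of Algorithm 1. Assign responses $1$ and $-1$ to two copies of the origin, and $0$ to all other points. Then $\mu_n\equiv0$, and EI equals

$$\frac{\sigma_n}{\sqrt{2\pi}}\int_0^\infty v\,e^{-(v+1/\sigma_n)^2/2}\,dv .$$

Let $\sigma_*=\max\sigma_n$. Comparing integrands shows that a point with $\sigma_n\le\sigma_*/2$ has EI at most $\exp(-3/(2\sigma_*^2))$ times the maximum. Appendix C shows that $\sigma_*\le Cn^{-c'}$ for some $c'>0$. Hence, for $c<2c'$, the stated approximation would have factor $2$ on all large designs of this form. This is NP-hard by Appendix E.

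## 7 Conclusion

Additivity makes the acquisition function of a Matérn GP approximable to a factor $4D^{1/4}$ in the posterior standard deviation. Under Weak ETH, the exponent is optimal for every smoothness, scale and noise level. In particular, faster evaluation of gradients cannot improve it.

The lower bounds concern worst-case designs, such as arbitrary initial data, and multiplicative error. They are not regret lower bounds. Thompson sampling, for example, maximizes an additive sample path and never solves this problem (Mutný and Krause 2018). Two questions remain. One is whether designs generated by GP-UCB itself can be equally hard. The other is whether the factor $D^{1/4-\varepsilon}$ is NP-hard with $n$ polynomial in $D$.

## References

Ben-Sasson, E., M. Sudan. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38.

Chan, S. O., D. Papailiopoulos, A. Rubinstein. 2016. On the approximability of sparse PCA. *COLT*.

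Chen, H., L. Ding, R. Tuo. 2022. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. *J. Mach. Learn. Res.* 23.

Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54.

Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Dinur, I., P. Manurangsi. 2018. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *STOC*.

Dupont, T., R. Scott. 1980. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Göös, M., S. Lovett, R. Meka, T. Watson, D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45.

Ibarra, O. H., C. E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22.

Impagliazzo, R., V. Kabanets, A. Wigderson. 2012. New direct-product testers and 2-query PCPs. *SIAM J. Comput.* 41.

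Jones, D. R., M. Schonlau, W. J. Welch. 1998. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13.

Kandasamy, K., J. Schneider, B. Póczos. 2015. High dimensional Bayesian optimisation and bandits via additive models. *ICML*.

Kim, H., C. Liu, Y. Chen. 2025. Bayesian optimization with inexact acquisition: Is random grid search sufficient? arXiv:2506.11831.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Moshkovitz, D. 2015. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory Comput.* 11.

Moshkovitz, D., R. Raz. 2010. Two-query PCP with subconstant error. *J. ACM* 57.

Mutný, M., A. Krause. 2018. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. *NeurIPS*.

Raz, R., S. Safra. 1997. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*.

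Srinivas, N., A. Krause, S. Kakade, M. Seeger. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Wendland, H. 2004. *Scattered Data Approximation*. Cambridge University Press.

Wycoff, N. 2026. Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628.

Zou, L., H. Chen, L. Ding. 2023. Representing additive Gaussian processes by sparse matrices. arXiv:2305.00324.

Zou, L., L. Ding. 2024. Kernel multigrid: Accelerate back-fitting via sparse Gaussian process regression. arXiv:2403.13300.

# Appendix

## A Proof of Lemma 1

Let $\phi_d(x)\in\mathcal H$ have $k_d(\cdot,x)$ in position $d$ and zeros elsewhere. Put

$$\phi(\boldsymbol x)=\sum_d\phi_d(x_d),\qquad\mathcal T=I+\sigma_y^{-2}\sum_i\phi(\boldsymbol x_i)\otimes\phi(\boldsymbol x_i),\qquad u_d=\mathcal T^{-1/2}\phi_d .$$

The Woodbury identity gives (2) and the norm formula in (1). The variational formula follows from $\mathcal E(f)=\langle f,\mathcal Tf\rangle$ and $f(\boldsymbol x)=\langle f,\phi(\boldsymbol x)\rangle$.

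The posterior mean is given by the minimizer of $\|f\|^2+\sigma_y^{-2}\sum_i(y_i-f(\boldsymbol x_i))^2$. Comparison with $f=0$ bounds its norm. The bounds on $\sigma_n$ follow from $\|\phi(\boldsymbol x)\|^2=D$ and $I\preceq\mathcal T\preceq(1+nD/\sigma_y^2)I$.

Finally, the Matérn spectral density gives $\|\phi_d(x)-\phi_d(x')\|^2=2-2k_d(x,x')\le C|x-x'|^{2\kappa}$. This proves (3). ∎

## B Proof of Theorem 1

We claim that if $\boldsymbol x\in G$ and $\sigma_n(\boldsymbol x)\ge t$, then $\mathcal C$ contains a point with mean at least $\mu_n(\boldsymbol x)$ and standard deviation at least $\tau/2.2$.

If $\|v_0\|\ge\tau/2.2$, the point $\boldsymbol o$ qualifies. Otherwise $\|v_0\|<t/3$, so $W=\sum_dw_d(x_d)$ satisfies $\|W\|\ge2t/3=D^{1/4}\tau$. There are two cases.

*Case 1: $\sum_d\|w_d(x_d)\|^2\ge\tau^2$.* The call in step 2 returns $\boldsymbol z$ with $\mu_n(\boldsymbol z)\ge\mu_n(\boldsymbol x)$ and $\sum_d\|w_d(z_d)\|^2\ge\tau^2/1.1$. The $d$-th update increases $\|v\|^2$ by at least $\|w_d(z_d)\|^2/4$. The final vector is $v=v_0+\sum_{s_d=1}w_d(z_d)$, whose norm is $\sigma_n$ at the reset point. This norm is at least $\tau/(2\sqrt{1.1})\ge\tau/2.2$.

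*Case 2: $\sum_d\|w_d(x_d)\|^2<\tau^2$.* Then $\sum_d\|w_d(x_d)\|\le\sqrt D\,\tau$, while

$$\sum_d\langle w_d(x_d),W\rangle=\|W\|^2\ge\sqrt D\,\tau^2 .$$

Hence $\langle g,W\rangle\ge\tau$ for some $g=w_e(x_e)/\|w_e(x_e)\|$. For this $g$, the point $\boldsymbol x$ is feasible in step 3. The reset point therefore has mean at least $\mu_n(\boldsymbol x)$ and standard deviation at least $\tau/1.1-\|v_0\|\ge\tau/2.2$. This proves the claim.

Now let $\boldsymbol x\in[0,1]^D$ be arbitrary. Replace each coordinate by the chosen point of its interval, obtaining $\bar{\boldsymbol x}\in G$. Then $\mu_n(\bar{\boldsymbol x})\ge\mu_n(\boldsymbol x)-\eta$ and $\sigma_n(\bar{\boldsymbol x})\ge\sigma_n(\boldsymbol x)/1.1$.

Choose the level with $t\le\sigma_n(\bar{\boldsymbol x})<1.1t$. Its output has mean at least $\mu_n(\boldsymbol x)-\eta$ and standard deviation at least

$$\frac{t}{3.3D^{1/4}}\ge\frac{\sigma_n(\boldsymbol x)}{3\cdot1.1^3D^{1/4}} .$$

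Since $3\cdot1.1^3<4$, the theorem follows. The strict inequality leaves room to round the Gram matrix (2) to a rational positive semidefinite matrix. Rounding of the means is absorbed by running the algorithm with $\eta/2$, so the running time is also polynomial in the bit model. ∎

## C Proof of Theorem 3

Let $\Gamma$ be the union of the segments in Algorithm 1. It contains the origin. Put $s=\nu+1/2$ and $\lambda=\ell^\nu/\sqrt R$.

*Part 1.* Take an optimal selection, and let $g$ be the unit vector in the direction of $\sum_dS_d$. Let $z_e$ be the intended value of register $e$. Then $\sum_ez_e^2\le R+M_0\Delta^2\le2R$. Fix $b\in C_c^\infty(0,1)$ with $b(1/2)=1$, and set

$$f_d(y)=\sum_{e\text{ on coordinate }d}z_e\,b\big((y-p_e)/\ell\big).$$

The intended values satisfy all relations, so $f$ vanishes on $\Gamma$.

The summands have disjoint supports. Hence $\sum_d\|f_d\|_{H^j}^2\le C\ell^{1-2j}R$ for $j=0$ and for $j=\lceil s\rceil$. Hölder's inequality in the Fourier domain interpolates between these bounds and gives $\mathcal E(f)\le C\ell^{1-2s}R=C\lambda^{-2}$.

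Let $x_d$ be the midpoint of the cell of $O_{S_d}$ for $d\le D$, and let the last three coordinates be $0$. Then $f(\boldsymbol x)=\mathrm{OV}$, and (1) proves part 1.

*Part 2.* Suppose $\mathcal E(f)\le1$. At each design point, $|f|\le\sigma_y/\sqrt T$. At most three coordinates vary along a segment, so (3) gives $|f|\le CT^{-\kappa}$ on $\Gamma$. We choose the power $T$ so that

$$|f|\le\zeta:=\frac{\lambda}{|U|+D\Delta}\quad\text{on }\Gamma.$$

Put $h_d=f_d-f_d(0)$, so that $f(\boldsymbol x)=f(\boldsymbol0)+\sum_dh_d(x_d)$. For a register $e$ on coordinate $d$, let $[e]$ be the maximum of $|h_d|$ on its cell. The two kinds of segments give the following facts.

- Outside the cells on coordinate $d$, we have $|h_d|\le2\zeta$.
- In any relation, each $[e]$ is at most $2\zeta$ plus the sum of $[e']$ over the other registers $e'$ of the relation.

Define $g_i=[B_i]$. Then $|[I_{i,l}]-g_i|\le2\zeta$, and induction along the circuit gives

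$$[Q_{S,j}],\ [P_{S,j}],\ [O_S]\le\langle g,S\rangle+6\Delta\zeta.\tag{6}$$

We next bound $\|g\|$. For an interval $J$ of length $2\ell$ with left half $J^-$,

$$\sup_J|h|\le C\Big(\ell^\nu|h|_{H^s(J)}+\sup_{J^-}|h|\Big),\tag{7}$$

where $|\cdot|_{H^s(J)}$ is the Sobolev–Slobodeckij seminorm. By scaling, it suffices to check (7) for $J=[0,2]$. The Bramble–Hilbert lemma (Dupont and Scott 1980) and the Sobolev embedding give a polynomial of degree less than $s$ within uniform distance $C|h|_{H^s(J)}$ of $h$. On such polynomials, the uniform norms over $J$ and $J^-$ are equivalent. This proves (7).

Apply (7) to $h_{D+1}$ on the interval $J_{i,l}$ whose right half is the cell of $I_{i,l}$. This gives

$$g_i^2\le C\big(\ell^{2\nu}|f_{D+1}|_{H^s(J_{i,l})}^2+\zeta^2\big).$$

These intervals have disjoint interiors, so the squared seminorms sum to at most $C\|f_{D+1}\|^2\le C$. Summing over $i$ and $l$ gives $R\|g\|^2\le C(\ell^{2\nu}+R|U|\zeta^2)$. Thus $\|g\|\le C\lambda$.

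Given $\boldsymbol x$, let $S_d\in\mathcal F_d$ be the vector whose output cell contains $x_d$. If there is none, choose $S_d$ arbitrarily. Let $S_*$ be a longest vector in all the families. Since $g\ge0$ and $\|S_*\|\ge1$, the bounds above give

$$f(\boldsymbol x)\le\zeta+\Big\langle g,\sum_dS_d\Big\rangle+3\|g\|\|S_*\|+6(D+3)\Delta\zeta\le C\lambda\max\Big\{\Big\|\sum_dS_d\Big\|,\|S_*\|\Big\}.$$

By nonnegativity, every selection containing $S_*$ has norm at least $\|S_*\|$. Return the better of one such selection and $(S_d)$. This choice does not depend on $f$, so (1) proves part 2.

Since $\mathrm{OV}\le D\Delta\le\sqrt R$ and $n\le M^C$, we also obtain $\max\sigma_n\le C\ell^\nu\le Cn^{-c'}$, as used in Corollary 2.

*Distinct coordinates.* Move each design point by at most $\eta'$ in the maximum norm, within the cube, so that no two share a coordinate. By (3), $\sqrt{\mathcal E(f)}$ changes by at most $C\sqrt{nD}\,(\eta')^\kappa\|f\|$. For an inverse-polynomial $\eta'$, this is at most $\frac12\sqrt{\mathcal E(f)}$. By (1), $\sigma_n$ then changes by a factor of at most $2$ at every point. ∎

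## D Proof of Theorem 4

Notation introduced in this section is local to it, and constants may depend on $\varepsilon$. We assume that $N$ is large, since small formulas can be decided directly.

### D.1 Construction

We use the quasi-linear PCP theorem (Ben-Sasson and Sudan 2008, Dinur 2007; see Dinur and Manurangsi 2018, Theorem 6). It maps a formula of size $N$, in polynomial time, to a 3CNF formula with at most $N(\log N)^{O(1)}$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. Otherwise, every assignment violates a fixed positive fraction of the clauses.

Pass to the clause–variable incidence graph, and take disjoint copies if necessary. We obtain a simple graph $(V,E)$ of bounded degree without isolated vertices, with $N\le M:=|V|\le N(\log N)^{O(1)}$. Each vertex has at most seven values, and each edge carries a constraint. In the satisfiable case, all constraints can be met. Otherwise every assignment violates at least $\delta|E|$ of them, for an absolute constant $\delta>0$. Orient the edges arbitrarily.

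Choose constants

$$h=\lceil31/\varepsilon\rceil,\qquad m=2h,\qquad\beta=\frac{\varepsilon}{4(m+14)},$$

and an integer $K$ with $2(1-\varepsilon)^K\le\delta/4$. Let $q$ be a prime in $[M^\beta,2M^\beta]$, and put $r=\lfloor M/q^{m+14}\rfloor$ and $\xi=q^{-6}$.

Let $\Omega_j=\{j\}\times\mathbb F_q^m\times\mathbb F_q$ and $\Omega=\bigcup_{j=1}^r\Omega_j$. Write $\operatorname{vol}(A)=|A|/|\Omega|$. The families are indexed by $a=(a_1,\dots,a_r)\in(\mathbb F_q^m)^r$, so $D=q^{mr}$. Put

$$H_a=\{(j,z,a_j\cdot z):j\le r,\ z\in\mathbb F_q^m\}.$$

For a uniform point $(j,z,y)\in\Omega_j$, the events $\{y=u\cdot z\}$, $u\in\mathbb F_q^m$, have probability $1/q$ and are pairwise independent.

A *placement* $\pi:V\times[K]\to\Omega$ puts $K$ copies of each vertex in $\Omega$. Let $V(A)$ be the set of vertices with a copy in $A$. A *link* is a triple $((v,v'),i,i')\in E\times[K]^2$, and its ends are $\pi(v,i)$ and $\pi(v',i')$. A link is *inside* $A$ if both ends lie in $A$. Let $\rho(A)$ be the fraction of links inside $A$.

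**Lemma 2.** *In time $2^{|\Omega|}M^{O(1)}$ one can find a placement such that, for every $A\subset\Omega$:*

- (P1) *$|\rho(A)-\operatorname{vol}(A)^2|\le\xi$.*
- (P2) *If $\operatorname{vol}(A)\ge\varepsilon$, at most $\delta|E|/2$ edges have an endpoint outside $V(A)$.*
- (P3) *$|V(A)|\le(K\operatorname{vol}(A)+\xi)M$.*

*Proof.* Choose $\pi$ uniformly. The expected number of links inside $A$ is $K^2|E|\operatorname{vol}(A)^2$. The expected counts in (P2) and (P3) are at most $\delta|E|/4$ and $K\operatorname{vol}(A)M$.

Split $E$ into $O(1)$ matchings. Each count then splits into $O(1)$ sums of at most $M$ independent bounded integer variables. Since $|E|\ge M/2$, all three properties hold if no such sum deviates from its mean by more than $c\xi M$. By Hoeffding's inequality, each deviation has probability at most $2e^{-c'\xi^2M}$. Since $|\Omega|\le\xi^2M/q$, these probabilities, added over all sums and all $A$, total less than one.

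Given a partial placement, each conditional probability can be computed exactly in polynomial time by convolution. Place the copies one at a time, keeping the total below one. ∎

A *label* of $a$ is an assignment $f$ to $V(H_a)$ that satisfies every constraint with both endpoints in $V(H_a)$. For $p\in H_a$, let $f(p)$ be its restriction to $V(\{p\})$. If some index has no label, the formula is unsatisfiable and we stop.

For $Z=(z_{j,i})_{j\le r,\,i\le h}\in(\mathbb F_q^m)^{rh}$, let

$$P(a,Z)=\{(j,z,a_j\cdot z):j\le r,\ z\in\operatorname{span}(z_{j,1},\dots,z_{j,h})\}.$$

The family $\mathcal F_a$ consists of the indicator vectors of the sets

$$S(a,f)=\big\{\big(Z,\ P(a,Z),\ (f(p))_{p\in P(a,Z)}\big):Z\in(\mathbb F_q^m)^{rh}\big\},$$

where $f$ ranges over the labels of $a$. The universe is the union of these sets, and $\Delta=D^h$.

By (P3), each index has $2^{O(M/q)}$ labels. Both $\log D$ and $|\Omega|$ are $O(M/q)$. Hence the size and the running time are $2^{O(M^{1-\beta})}$, and we can take $\theta=1-\beta/2$. Also $\log D\ge r\ge cM^{1-\varepsilon/4}$. This gives $D\ge N$ and $(\log D)^{1+\varepsilon}\ge M$, which proves the size bound.

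Fix a label $f_a$ for every $a$. Let $\vartheta_j(a,b)$ be the probability that, for all $z$ in the span of $h$ independent uniform vectors, we have $a_j\cdot z=b_j\cdot z$ and the labels $f_a,f_b$ agree at $(j,z,a_j\cdot z)$. The squared norm of the selection is

$$\sum_{a,b}|S(a,f_a)\cap S(b,f_b)|=\Delta\sum_{a,b}\prod_{j=1}^r\vartheta_j(a,b).\tag{8}$$

If all labels come from one satisfying assignment, then $\vartheta_j\ge q^{-h}$. In that case (8) is at least $\Delta D^2q^{-hr}=\Delta D^{3/2}$.

From now on, the formula is unsatisfiable and the labels are arbitrary.

### D.2 Agreement Lemmas

Let $\operatorname{dist}_j(a,b)$ be the fraction of points $p\in\Omega_j$ such that $p\in H_a\cap H_b$ and $f_a(p)\ne f_b(p)$.

**Lemma 3.** *Let $\gamma>0$.*

1. *If $a_j\ne b_j$, then $\vartheta_j(a,b)\le q^{-h}$. If also $\operatorname{dist}_j(a,b)>\gamma$, then $\vartheta_j(a,b)\le q^{-m}/\gamma$.*
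2. *If $\operatorname{dist}_j(a,b)\ge4q\gamma$, then the set $\{c_j:\operatorname{dist}_j(a,c)\le\gamma,\ \operatorname{dist}_j(b,c)\le\gamma\}$ has at most $1/\gamma$ elements.*

*Proof.* For part 1, all $h$ vectors must lie in $(a_j-b_j)^\perp$, which has probability $q^{-h}$. Condition on this event. The $q^{h-1}$ vectors $z_1+\sum_{i\ge2}t_iz_i$, $t_i\in\mathbb F_q$, are then uniform and pairwise independent in that hyperplane. If $\operatorname{dist}_j(a,b)>\gamma$, the disagreements occupy more than a $\gamma q^2$ fraction of it. By Chebyshev's inequality, all these vectors miss the disagreements with probability at most $1/(\gamma q^{h+1})$.

For part 2, let $B\subset\Omega_j$ be the disagreement set of $a$ and $b$, and let $y\ge4q\gamma$ be its density in $\Omega_j$. For $c$ as in the statement, each point of $B\cap H_c$ is a disagreement of $c$ with $a$ or with $b$. So $B\cap H_c$ has density at most $2\gamma\le y/(2q)$.

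Suppose the set in the statement has $n'$ elements. Let $X(p)$ count those whose hyperplane contains $p$. On $\Omega_j$, the variable $X$ has mean $n'/q$ and variance at most $n'/q$. Its average on $B$ is at most $n'/(2q)$. Therefore $y\,(n'/(2q))^2\le n'/q$, and $n'\le4q/y\le1/\gamma$. ∎

**Lemma 4.** *Let $\mathcal S$ be a nonempty set of indices and let $J_0\subset[r]$. Suppose that $\Pr_{a\in\mathcal S}[a_j=u]\le q^{-14}$ for all $j\in J_0$ and all $u$. Put*

$$J(a,b)=\{j\in J_0:\operatorname{dist}_j(a,b)\le q^{-8}\}.$$

*Then at least half of the pairs $(a,b)\in\mathcal S^2$ satisfy $|J(a,b)|<\varepsilon r$.*

*Proof.* Let $a,b,b'$ be independent and uniform in $\mathcal S$. The following objects depend on $a$. Put

$$W_b=\bigcup_{j\in J(a,b)}\Omega_j,\qquad A_b=W_b\cap H_b .$$

For $p\in\Omega$, let $g(p)$ be a most frequent value of $f_b(p)$ among those $b$ with $p\in A_b$. If there is no such $b$, let $g(p)$ be any assignment to $V(\{p\})$. Put $B_b=\{p\in A_b:f_b(p)\ne g(p)\}$.

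*Step 1: the sets $B_b$ are small.* Let $e(p)=\Pr_b[p\in B_b]$. By the choice of $g(p)$, we have $\Pr_{b'}[p\in A_{b'},\,f_{b'}(p)\ne y]\ge e(p)$ for every value $y$. Also $\Pr_b[p\in A_b]\ge e(p)$. Hence

$$e(p)^2\le\Pr_{b,b'}\big[p\in A_b\cap A_{b'},\ f_b(p)\ne f_{b'}(p)\big].$$

Averaging over $p$ and $a$ and using Jensen's inequality gives

$$\big(\mathbb E_{a,b}\operatorname{vol}(B_b)\big)^2\le\mathbb E_{b,b'}\,\frac1r\sum_{j\in J_0}\operatorname{dist}_j(b,b')\,\Pr_a\big[j\in J(a,b)\cap J(a,b')\big].$$

Each summand is at most $q^{-6}$. This is immediate if $\operatorname{dist}_j(b,b')<4q^{-7}$. Otherwise Lemma 3 confines $a_j$ to at most $q^8$ values, which have total probability at most $q^{-6}$. Thus

$$\mathbb E_{a,b}\operatorname{vol}(B_b)\le q^{-3}.\tag{9}$$

*Step 2: the sets $A_b$ cover links evenly.* Fix $a$. For a link $l$, put

$$w(l)=q^2\Pr_b[l\text{ is inside }A_b],\qquad w_0(l)=\Pr_b[l\text{ is inside }W_b].$$

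Then

$$\mathbb E_l(w-w_0)^2=\mathbb E_{b,b'}\big[q^4\rho(A_b\cap A_{b'})-2q^2\rho(A_b\cap W_{b'})+\rho(W_b\cap W_{b'})\big].$$

Let $y=\operatorname{vol}(W_b\cap W_{b'})$ and $\chi=|\{j\in J_0:b_j=b_j'\}|/r$. We have

$$\operatorname{vol}(A_b\cap W_{b'})=y/q,\qquad\operatorname{vol}(A_b\cap A_{b'})\le y/q^2+\chi/q .$$

By (P1), the bracket is at most $(y+q\chi)^2-y^2+4q^4\xi\le2q^2\chi+4q^{-2}$. Since $\mathbb E\chi\le q^{-14}$, it follows that

$$\mathbb E_l|w-w_0|\le3/q.\tag{10}$$

*Step 3: decoding.* Consider a link over the edge $(v,v')$ with ends $p,p'$. Call it *violated* if the value of $v$ in $g(p)$ and the value of $v'$ in $g(p')$ violate the constraint.

No link inside $A_b\setminus B_b$ is violated, because $f_b$ is a label. By (P1), the fraction of all links that are violated and inside $A_b$ is therefore at most

$$\rho(A_b)-\rho(A_b\setminus B_b)\le2\operatorname{vol}(B_b)+2\xi .$$

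Let $F(a,b)$ be the fraction of all links that are violated and inside $W_b$. By (9) and (10),

$$\mathbb E_{a,b}F=\mathbb E_a\mathbb E_l\big[w_0(l)\mathbf 1_{l\text{ violated}}\big]\le\frac3q+q^2(2q^{-3}+2\xi)\le\frac6q .$$

Suppose that $|J(a,b)|\ge\varepsilon r$, so that $\operatorname{vol}(W_b)\ge\varepsilon$. Give each vertex of $V(W_b)$ the value that $g$ assigns to its first copy in $W_b$, and extend the assignment arbitrarily. At least $\delta|E|$ edges are violated. By (P2), at least $\delta|E|/2$ of them have both endpoints in $V(W_b)$. Each of these gives a distinct violated link inside $W_b$, so $F(a,b)\ge\delta/(2K^2)$.

By Markov's inequality, this happens with probability at most $12K^2/(\delta q)\le1/2$. ∎

### D.3 Counting

For a pair $(a,c)$, partition $[r]$ into three sets:

- $I$, where $a_j=c_j$;
- $J$, where $a_j\ne c_j$ and $\operatorname{dist}_j(a,c)\le q^{-10}$;
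- $I'$, the remaining positions.

Fix such a partition and put $Q=q^{m|J|}$. By Lemma 3, each pair with this partition satisfies

$$\prod_j\vartheta_j(a,c)\le Q^{-1/2}q^{(10-m)|I'|}.\tag{11}$$

Fix also the entries of $a$ and $c$ outside $J$. There are at most $q^{m|I|+2m|I'|}$ ways to do so. Form a bipartite graph between the $Q$ remaining choices of $a$ and the $Q$ remaining choices of $c$. Join them when $\operatorname{dist}_j(a,c)\le q^{-10}$ for all $j\in J$. We claim that

$$\#\text{edges}\le Q^{3/2}q^{20r}D^{\varepsilon/2}.\tag{12}$$

For each $c$ of positive degree, start with the set of its neighbors. While some unfixed $j\in J$ has a value of $a_j$ with frequency above $q^{-14}$ in the current set, restrict to that value and declare $j$ fixed. The final set $\mathcal S_c$ satisfies $|\mathcal S_c|\ge q^{-14r}\deg(c)$. It meets the hypothesis of Lemma 4, with $J_0$ the unfixed part of $J$.

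Thus, for at least half of the pairs $(a,a')\in\mathcal S_c^2$, there is a partition $J=J_1\cup J_2\cup J_3$ such that

$$a_j=a_j'\ \text{ on }J_1,\qquad\operatorname{dist}_j(a,a')>q^{-8}\ \text{ on }J_2,\qquad|J_3|<\varepsilon r .$$

We count these triples $(a,a',c)$ for a given partition of $J$. There are at most $q^{m(|J_1|+2|J_2|+2|J_3|)}$ choices of $(a,a')$. Since $q^{-8}\ge4q\cdot q^{-10}$, Lemma 3 then leaves at most $q^{10}$ values of $c_j$ for each $j\in J_2$. So there are at most $q^{m(|J_1|+|J_3|)+10r}$ choices of $c$. The product of the two bounds is at most $Q^2D^\varepsilon q^{10r}$.

Summing over the at most $3^r$ partitions of $J$ gives

$$\sum_c\deg(c)^2\le2q^{28r}\cdot3^rQ^2D^\varepsilon q^{10r}\le Q^2q^{40r}D^\varepsilon .$$

The Cauchy–Schwarz inequality yields (12).

Finally, combine (11) and (12) with the number of choices outside $J$. The pairs with a given partition $(I,J,I')$ contribute at most

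$$q^{m|I|+2m|I'|}\cdot Q^{-1/2}q^{(10-m)|I'|}\cdot Q^{3/2}q^{20r}D^{\varepsilon/2}\le q^{30r}D^{1+\varepsilon/2}$$

to the sum on the right of (8). There are $3^r\le q^r$ partitions, and $q^{31r}=D^{31/m}\le D^{\varepsilon/2}$. Therefore $\mathrm{OV}^2\le D^{1+\varepsilon}\Delta$. ∎

## E Proof of Theorem 2

By Theorem 3, an algorithm with factor $\alpha$ in dimension $D+3$ finds, in polynomial time, a selection of norm at least $c\,\mathrm{OV}/\alpha$. This holds for the designs of Algorithm 1 and for their perturbations with distinct coordinates.

*Part 3.* Apply Theorem 4 with $\varepsilon/2$ in place of $\varepsilon$. The values of $\mathrm{OV}$ in the two cases differ by a factor of at least $D^{1/4-\varepsilon/4}$. For large $D$, an algorithm with $\alpha=O(D^{1/4-\varepsilon})$ distinguishes them. The design has at most

$$\exp\big(C(\log D)^{1+\varepsilon/2}\big)\le\exp\big((\log D)^{1+\varepsilon}\big)$$

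points. The total time is $2^{O(N^\theta)}$ with $\theta<1$, contrary to Weak ETH.

*Parts 1 and 2.* A projection game is a bipartite graph in which each edge $e=(u,v)$ carries a map $\pi_e$ from the labels of $u$ to the labels of $v$. Its value is the largest fraction of edges on which a labeling respects these maps.

We use the theorem of Moshkovitz and Raz (2010); see also Moshkovitz (2015, Theorem 2.1). There is $c_0>0$ such that, for $\delta\ge N^{-c_0}$, a formula of size $N$ reduces to a projection game on a biregular graph with $N^{1+o(1)}\delta^{-O(1)}$ edges and $\exp(\delta^{-O(1)})$ labels. The running time is polynomial in these two quantities. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.

Let $V$ be the right side of the graph, and let $\Delta$ and $\Delta'$ be the left and right degrees. Create one family for each left vertex $u$. For a label $a$ of $u$, the entry $(v,b)$ of the corresponding vector counts the edges $e=(u,v)$ with $\pi_e(a)=b$.

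Let $n_{v,b}$ be the entries of the sum of a selection, so that $\sum_bn_{v,b}=\Delta'$. A satisfying labeling gives $\sum_{v,b}n_{v,b}^2=|V|\Delta'^2$. If the value is at most $\delta$, then every selection satisfies

$$\sum_{v,b}n_{v,b}^2\le\Delta'\sum_v\max_bn_{v,b}\le\delta|V|\Delta'^2 .$$

The gap in $\mathrm{OV}$ is therefore at least $\delta^{-1/2}$. A sufficiently small constant $\delta$ proves part 1.

For part 2, take $\delta=N^{-\theta'}$. Choose $\theta'>0$ so small that the overlap instance is built in time $2^{O(N^\theta)}$ and $D+3\le N^2$ for large $N$. The gap $N^{\theta'/2}$ is then at least $(D+3)^{\theta'/4}$, which proves part 2 with $c=\theta'/5$. ∎
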